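\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\def\N{\mathbb N}
\def\R{\mathbb R}
\def\meas{\operatorname{meas}}
\def\supp{\operatorname{supp}}
\renewcommand{\phi}{\varphi}
\newcommand{\Utau}{{\mathcal U_\tau}}
\newcommand{\cS}{\mathcal S}

\title{Infeasible weak limits of the proximal gradient method for control problems with $L^0(\Omega)$ constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
The proximal gradient method for control problems with a bound on the measure of the support is known to have feasible weak limit points if the multipliers of its subproblems stay away from zero. We show by two examples that this hypothesis cannot be dropped. The first is a solvable linear least squares problem without $L^2$ control cost. For a suitable starting point and all admissible step sizes outside a countable set, the iterates are uniquely determined and converge weakly to an infeasible control. The second example has a positive control cost, a smooth non-convex objective with completely continuous gradient, and a sufficiently small step size. It shows that no lower bound on the (largest) multipliers that tends to zero, however slowly, ensures feasibility. In contrast, for a convex objective with positive control cost, the iterates converge strongly to a feasible point without any hypothesis on the multipliers.

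\section{Introduction}

This article concerns the problem
\begin{equation}\label{eq_prob}
 \min_{u\in L^2(\Omega)} F(u):=f(u)+\frac\alpha2\|u\|_{L^2(\Omega)}^2
 \quad\text{subject to}\quad \|u\|_0\le\tau,
\end{equation}
where $\|u\|_0:=\meas\{x: u(x)\ne0\}$, $\alpha\ge0$, and $f$ has a Lipschitz continuous gradient. Wachsmuth \cite{W22} derived a maximum principle for such problems and proposed a proximal gradient method for their solution. Each step of the method is a gradient step followed by a projection onto the feasible set. This set is not weakly closed, so the most basic question about the method is whether its weak limit points are feasible.

The known answer depends on the multipliers $\lambda_k\ge0$ of the constraint in the subproblems. If
\begin{equation}\label{eq_hyp}
 \liminf_{k\to\infty}\lambda_k>0,
\end{equation}
then all weak limit points are feasible \cite[Theorem 5.6]{W22}. If also $\alpha>0$ and $\nabla f$ is completely continuous, they are strong limit points \cite[Theorem 5.7]{W22}. Condition \eqref{eq_hyp} refers to the iterates and not to the data. Whether feasibility holds without it is left open in \cite{W22}, and we know of no later work that decides this.

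Earlier results might suggest a positive answer. If $\|u\|_0$ is penalized instead of constrained, then the objective is weakly lower semicontinuous along the iterates, provided $f$ is weakly lower semicontinuous \cite{W19}; see \cite{NW21} for other non-convex costs. In finite dimensions, the method is iterative hard thresholding \cite{BD09,BE13}. Its limit points are feasible and stationary \cite{P24}, and bounded sequences of iterates converge if $f$ is semi-algebraic \cite{ABS13}. Lower bounds such as the one in \cite{AS22} concern the quality of fixed points. In \cite{DW24}, the difficulty is avoided by working in a space compactly embedded in $L^1(\Omega)$. The examples of G\"uler \cite{G91} and Hundal \cite{H04} show that proximal and projection methods may converge only weakly, but they are convex, and the weak limit is a solution.

We show that the answer is negative. In Section \ref{sec_lsq}, we construct a solvable linear least squares problem with $\alpha=0$ and a starting point with the following property (Theorem \ref{thm_lsq}). For every admissible step size, the method generates a minimizing sequence that converges weakly to an infeasible control. The support of the limit can fill an arbitrarily large fraction of $\Omega$. Apart from countably many step sizes, all subproblems are uniquely solvable, so that no rule for breaking ties can prevent the failure. The example can be written as a control problem for the Poisson equation with an observation operator, or for the heat equation with a time-dependent actuator.

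Section \ref{sec_alpha} treats $\alpha>0$ and small step sizes. Given any sequence $\epsilon_k\to0$, we construct a smooth non-convex $f$ that satisfies all hypotheses of \cite[Theorem 5.7]{W22} except \eqref{eq_hyp}. The largest multipliers satisfy $\lambda_k\ge\epsilon_k$ for large $k$, and yet a weak limit point has full support (Theorem \ref{thm_alpha}). In Section \ref{sec_pos}, we prove that the two examples cannot be combined. If $\alpha>0$, then convexity of $f$ forces strong convergence, and complete continuity of $\nabla f$ forces at least one feasible limit point. We also show that \eqref{eq_hyp} implies $\|\bar u\|_0=\tau$ for all weak limit points $\bar u$, which settles the question of complementarity raised after \cite[Theorem 5.7]{W22}.

\paragraph{Notation}
The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\chi_A$ for the characteristic function of $A$, $\supp u:=\{x:u(x)\neq0\}$, and $\Utau:=\{u\in L^2(\Omega):\|u\|_0\le\tau\}$. By Fatou's lemma, $\Utau$ is strongly closed. A map is completely continuous if it turns weakly convergent sequences into strongly convergent ones.

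\section{The algorithm and its multipliers}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
\quad
\begin{enumerate}
\item $\Omega\subseteq\R^d$ is open and bounded, $0<\tau<\meas(\Omega)$, and $\alpha\ge0$.
\item $f:L^2(\Omega)\to\R$ is bounded from below and Fr\'echet differentiable, and $\nabla f$ has the Lipschitz constant $L_f$.
\end{enumerate}
\end{assumption}

\begin{algorithm}[\cite{W22}]\label{alg}
Let $L>L_f$ and $u_0\in L^2(\Omega)$ be given. For $k=0,1,\dots$, let $u_{k+1}$ be a solution of
\begin{equation}\label{eq_sub}
 \min_{u\in\Utau}\ \langle\nabla f(u_k),u-u_k\rangle+\frac L2\|u-u_k\|^2+\frac\alpha2\|u\|^2.
\end{equation}
\end{algorithm}

We set
\[
 h:=\frac1{L+\alpha},\qquad z_k:=u_k-h\nabla F(u_k)=h\,(Lu_k-\nabla f(u_k)).
\]
Problem \eqref{eq_sub} asks for a point of $\Utau$ nearest to $z_k$. By \cite[Theorem 3.4]{W22}, its solutions are exactly the functions $\chi_Az_k$, where $\meas(A)=\tau$ and, for some $t\ge0$,
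\begin{equation}\label{eq_proj}
 |z_k|\ge t\ \text{ a.e.\ on }A,\qquad |z_k|\le t\ \text{ a.e.\ on }\Omega\setminus A.
\end{equation}
The solution is unique if one of these inequalities is strict almost everywhere.

The multiplier of \cite[Lemma 5.3]{W22} is $\frac{L+\alpha}2t^2$. Several values of $t$ may satisfy \eqref{eq_proj}. We always take the largest one, call it $t_{k+1}$, and put $\lambda_{k+1}:=\frac{L+\alpha}2t_{k+1}^2$. This choice makes \eqref{eq_hyp} as weak as possible.

If $u_k\in\Utau$, then comparing $u_{k+1}$ with $u_k$ in \eqref{eq_sub} gives the usual estimate
\begin{equation}\label{eq_descent}
 F(u_{k+1})+\frac{L-L_f}2\|u_{k+1}-u_k\|^2\le F(u_k).
\end{equation}
Thus $\sum_k\|u_{k+1}-u_k\|^2<\infty$, and $(u_k)$ is bounded if $\alpha>0$.

\section{A least squares problem with infeasible weak limit}\label{sec_lsq}

In this section, $\alpha=0$. We will use sets $B_1,B_2,\dots$ of equal measure that oscillate faster and faster. Apart from a fixed set, each iterate is supported on four consecutive sets $B_n,\dots,B_{n+3}$. The method moves the mass of the control from $B_n$ to $B_{n+3}$. When the value on $B_n$ is almost zero, the projection exchanges $B_n$ for $B_{n+4}$, and the process repeats.

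The gradient has to select the new set, and it must also remain constant on each of the sets in use. The next lemma makes this possible. Its proof uses a standard family of non-overlapping words, see \cite{B15}.

\begin{lemma}\label{lem_pattern}
Let $\epsilon>0$. There is a $1$-periodic $\phi\in C^\infty(\R)$ with $-\epsilon\le\phi\le1$ and $\int_0^1\phi\,dt=0$ such that $I:=\{t:\phi(t)=1\}$ and $\nu:=\meas(I\cap(0,1))$ satisfy $0<\nu\le\epsilon$ and
\begin{enumerate}
\item $\phi(t)\phi(4^lt)=0$ for all $t$ and $l=1,\dots,7$,
\item $\int_0^1\phi(4^it)\chi_I(4^jt)\,dt=\nu\delta_{ij}$ for all integers $i,j\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $R\ge7$ so large that $\nu:=4^{-R-1}$ and $M:=3^{R-1}-1$ satisfy $\nu\le\epsilon$ and $1/M\le\epsilon$. Let $E$ be the set of numbers whose fractional part, written in base $4$, begins with the digit $0$ followed by $R$ non-zero digits. If $t\in E$ and $1\le l\le R$, then $4^lt\notin E$.

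The set $E\cap[0,1)$ consists of $M+1$ disjoint intervals of length $3\nu$, which are translates of each other by multiples of $\nu$. On the first interval, let $\phi$ be a smooth function with values in $[0,1]$ that vanishes near the end points and equals $1$ exactly on the closed middle third. On each of the other intervals, let $\phi$ be $-1/M$ times the translate of this function. Extend $\phi$ periodically, with $\phi=0$ outside $E$.

Then $\phi(t)\phi(4^lt)=0$ for $1\le l\le R$. This gives the first claim, and the second one for $|i-j|\le R$. Moreover, $\int_0^1\phi g\,dt=0$ for every bounded $\nu$-periodic $g$, in particular for $g=1$. Let $l>R$. Then $\chi_I(4^l\cdot)$ is $\nu$-periodic, so $\int_0^1\phi(t)\chi_I(4^lt)\,dt=0$. The function $\phi(4^l\cdot)$ is $\nu$-periodic with mean zero, and $I\cap(0,1)$ is an interval of length $\nu$, so $\int_0^1\phi(4^lt)\chi_I(t)\,dt=0$. Substituting $4^{\min(i,j)}t$ for $t$ reduces the case $|i-j|>R$ to these two integrals.
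\end{proof}

We fix $\tau'\in(\tau,\meas(\Omega))$ and a small $\rho>0$. In this section, the constants in $O(\cdot)$ are absolute, and $\rho$ is assumed to be smaller than a suitable absolute constant.

For large $N$, there are pairwise disjoint compact sets $K_1,K_2,K_3\subseteq\Omega$ of equal measure $\mu$, each a union of closed cubes of the grid $4^{-N}\mathbb Z^d$, such that
\[
 \tau'-\tau<3\mu<\meas(\Omega)-\tau,\qquad 3\cdot4^{-Nd}\le\tau.
\]
We apply Lemma \ref{lem_pattern} with $\epsilon\le\rho^6$ so small that $m:=\nu\mu$ satisfies $4m<\min(\tau,\,3\mu+\tau-\tau')$. Let $K_*\subseteq\Omega$ be a compact set of measure $\tau-4m$ disjoint from $K_1,K_2,K_3$. Its only purpose is to use up the remaining support. Choose $\eta_1,\eta_2,\eta_3\in C_c^\infty(\Omega)$ with disjoint supports such that $0\le\eta_i\le1$, $\{\eta_i=1\}=K_i$, and $\eta_i=0$ on $K_*$. The indices of $K_j$ and $\eta_j$ are read modulo $3$. For $j\ge1$, define
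\[
 \phi_j(x):=\eta_j(x)\phi(4^{N+j}x_1),\qquad B_j:=\{\phi_j=1\}=\{x\in K_j: 4^{N+j}x_1\in I\}.
\]
Lemma \ref{lem_pattern} and periodic averaging give
\begin{equation}\label{eq_blocks}
\begin{gathered}
 \meas(B_j)=m,\qquad\langle\phi_i,\chi_{B_j}\rangle=m\delta_{ij},\qquad \phi_i\phi_j=0\ \text{ if }0<|i-j|\le7,\\
 \chi_{B_j}-\nu\chi_{K_j}\rightharpoonup0\ \text{ for }j\to\infty.
\end{gathered}
\end{equation}
Let $Q=(Q_{ij})_{i,j\ge1}$ be the symmetric pentadiagonal matrix with
\[
 Q_{j,j}=\rho^j,\qquad Q_{j,j+1}=2\rho^{j+3},\qquad Q_{j,j+2}=-3\rho^{j+4}.
\]
With $\sigma_j(u):=1-\frac1m\langle\eta_j,u\rangle$ and $\xi_j(u):=\frac1m\langle\phi_j,u\rangle$, we set
\begin{equation}\label{eq_f}
 f(u):=\frac m2\sum_{i=1}^3\sigma_i(u)^2+\frac m2\sum_{i,j\ge1}Q_{ij}\,\xi_i(u)\xi_j(u).
\end{equation}
The first sum keeps the mass in each $K_i$ almost constant. The diagonal of $Q$ makes later sets cheaper, the first off-diagonal pushes the value on $B_n$ all the way to zero, and the second off-diagonal selects $B_{n+4}$.

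\begin{lemma}\label{lem_f}
Let $r\in\N$ and $\theta\in(0,1)$ satisfy $4^r\sqrt\rho\le\theta^3$. Then
\begin{equation}\label{eq_lsq}
 f(u)=\frac12\sum_{l=1}^\infty(\langle s_l,u\rangle-d_l)^2,\qquad s_l\in C_c^\infty(\Omega),\quad \sup_l\,\theta^{-l}\|s_l\|_{C^r(\bar\Omega)}<\infty,
\end{equation}
with $d_l=0$ for $l>3$. Moreover, $f$ attains the value $0$ on $\Utau$, and $L_f\ge\rho^{-6}$.
\end{lemma}
\begin{proof}
The double sum in \eqref{eq_f} equals
\[
 \sum_{j\ge1}\rho^j\Big(\tfrac14(\xi_j+8\rho^3\xi_{j+1})^2+\tfrac14(\xi_j-12\rho^4\xi_{j+2})^2+c_j\xi_j^2\Big)
\]
with $0<\frac12-16\rho^5-36\rho^6\le c_j\le\frac12$. As $4^{-rj}\|\phi_j\|_{C^r(\bar\Omega)}$ is bounded, this gives \eqref{eq_lsq}. Pick one grid cube from each $K_i$, and let $u$ be $4^{Nd}m$ on these cubes and zero elsewhere. Then $u\in\Utau$ and $\sigma_j(u)=\xi_j(u)=0$ for all $j$. Finally, the Hessian of $f$ dominates that of $\frac m2\sigma_1^2$, so $L_f\ge\|\eta_1\|^2/m\ge1/\nu$.
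\end{proof}

In particular, Assumption \ref{ass} holds, and $h=1/L\le\rho^6$ for every $L>L_f$. We now describe the sets through which the iterates pass.

\begin{definition}\label{def_S}
Let $n\ge1$ and $\kappa:=\rho^n$. The set $\cS_n$ consists of all controls
\[
 u=\chi_{K_*}+\sum_{i=0}^3a_i\chi_{B_{n+i}},\qquad a_0>0,\quad a_3\ge\tfrac34h\kappa,
\]
for which, with $\hat a:=a_0+3\rho^3$, the numbers
\[
 \beta_0:=\frac{1-a_0-a_3}{\kappa\hat a},\qquad\beta_1:=\frac{1-a_1}{\kappa\rho},\qquad\beta_2:=\frac{1-a_2}{\kappa\rho^2}
\]
satisfy $0.45\le\beta_0\le0.55+2a_0$ and $\beta_1,\beta_2\in[0.9,2]$.
\end{definition}

Let $u\in\cS_n$. Then all $a_i$ lie in $(0,1)$, and $\|u\|_0=\tau$. The numerators of $\beta_0,\beta_1,\beta_2$ are $\sigma_n,\sigma_{n+1},\sigma_{n+2}$, and each of them is $O(\kappa)$. By \eqref{eq_blocks}, we have $\xi_{n+i}=a_i$ for $i=0,\dots,3$, and all other $\xi_j$ vanish. Hence $q:=Q\xi$ vanishes except for the entries
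\begin{align*}
 q_{n-2}&=-3\kappa\rho^2a_0, & q_{n+2}&=\kappa(-3\rho^4a_0+2\rho^4a_1+\rho^2a_2+2\rho^5a_3),\\
 q_{n-1}&=\kappa(2\rho^2a_0-3\rho^3a_1), & q_{n+3}&=\kappa(-3\rho^5a_1+2\rho^5a_2+\rho^3a_3),\\
 q_n&=\kappa(a_0+2\rho^3a_1-3\rho^4a_2), & q_{n+4}&=\kappa\rho^6(-3a_2+2a_3),\\
 q_{n+1}&=\kappa(2\rho^3a_0+\rho a_1+2\rho^4a_2-3\rho^5a_3), & q_{n+5}&=-3\kappa\rho^7a_3,
\end{align*}
where indices below $1$ are to be omitted. Since $a_1$, $a_2$ and $a_0+a_3$ are $1+O(\rho)$, we obtain
\begin{equation}\label{eq_q}
\begin{gathered}
 0<q_n\le\kappa\hat a,\qquad|q_{n+3}|\le1.05\kappa\rho^3,\qquad q_n+q_{n+3}=\kappa\hat a(1+O(\rho)),\\
 q_{n+1}=\kappa\rho(1+O(\rho)),\qquad q_{n+2}=\kappa\rho^2(1+O(\rho)).
\end{gathered}
\end{equation}
We put $a_4:=0$ and
\begin{equation}\label{eq_rec}
 a_i^+:=a_i+h(\sigma_{n+i}-q_{n+i}),\qquad i=0,\dots,4.
\end{equation}
The two candidates for the next iterate are
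\[
 u^+:=\chi_{K_*}+\sum_{i=0}^3a_i^+\chi_{B_{n+i}},\qquad u':=\chi_{K_*}+\sum_{i=1}^4a_i^+\chi_{B_{n+i}}.
\]

\begin{lemma}\label{lem_step}
Let $u_k=u\in\cS_n$.
\begin{enumerate}
\item If $a_0^+\ge a_4^+$, then $a_0^+>0$ and $u^+$ solves \eqref{eq_sub}. It is the only solution if $a_0^+>a_4^+$.
\item If $a_0^+<a_4^+$, then $u'$ is the only solution of \eqref{eq_sub}, and
\begin{equation}\label{eq_exchange}
 |a_0^+|<a_4^+,\qquad 0.9h\kappa\rho\le a_4^+\le3h\kappa\rho.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We have $z_k=u+hG$ with $G:=-\nabla f(u)=\sum_{i=1}^3\sigma_i\eta_i-\sum_jq_j\phi_j$. At each point, at most one of $\phi_{n-2},\dots,\phi_{n+5}$ is non-zero. Hence $z_k=a_i^+$ on $B_{n+i}$ for $i=0,\dots,4$, and for every $x$ there are $j\in\{n-2,\dots,n+5\}$ and $t\in[-\rho^6,1]$ with
\[
 G(x)=\eta_j(x)(\sigma_j-tq_j).
\]
We distinguish the residue of $j$ modulo $3$. If $j\equiv n$, then \eqref{eq_q} and $0.45\le\beta_0\le2.55$ yield
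\[
 -0.6\kappa\le\sigma_n-tq_j\le\sigma_n+2\kappa\rho^3,\qquad|G(x)|\le4\kappa\hat a.
\]
If $j\equiv n+1$, then $G(x)=O(\kappa\rho)$. If $j\equiv n+2$, then $G(x)=O(\kappa\rho^2)$. Altogether, $\max|G|\le\sigma_n+0.6\kappa\le4\kappa$.

Outside $\supp u$ we have $|z_k|\le h\max|G|\le4\rho^7$. The values of $z_k$ on $K_*$, $B_{n+1}$ and $B_{n+2}$ exceed $\frac12$, and
\[
 a_3^+\ge h\big(\tfrac34\kappa+\sigma_n-1.05\kappa\rho^3\big)>h\max|G|.
\]
So these four sets stay in the support, and it remains to compare $B_n$ with $\Omega\setminus\supp u$.

If $a_0\ge\rho^5$, then $a_0^+\ge\rho^5-4\rho^7>h\max|G|\ge a_4^+$, and $u^+$ is the only solution.

Now let $a_0<\rho^5$. Then $\hat a\le4\rho^3$ and $a_3=1+O(\rho)$, so that
\[
 a_4^+/h=\sigma_{n+1}-q_{n+4}=\sigma_{n+1}+\kappa\rho^6(1+O(\rho))\in[0.9\kappa\rho,\,3\kappa\rho].
\]
We claim that $|G(x)|<a_4^+/h$ for all $x\notin B_{n+4}$. If $j\not\equiv n+1$, this follows from $G(x)=O(\kappa\rho^2)$. If $j=n-2$, it follows from $|q_{n-2}|\le3\kappa\rho^7$. If $j=n+1$, then
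\[
 -0.2\kappa\rho\le\sigma_{n+1}-tq_{n+1}\le\sigma_{n+1}+2\kappa\rho^7.
\]
If $j=n+4$, then $|G(x)|\le a_4^+/h$, and equality requires $\eta_j(x)=t=1$, that is, $x\in B_{n+4}$. This proves the claim. Finally, $a_0^+>-4h\kappa\hat a>-a_4^+$. Both assertions now follow from \eqref{eq_proj}.
\end{proof}

\begin{lemma}\label{lem_inv}
Let $u\in\cS_n$. Then $a_3^+\ge a_3+0.3h\kappa\rho^3$. If $a_0^+\ge a_4^+$, then $u^+\in\cS_n$. Otherwise, $u'\in\cS_{n+1}$.
\end{lemma}
\begin{proof}
The first claim follows from $\sigma_n\ge0.45\kappa\hat a\ge1.35\kappa\rho^3$ and \eqref{eq_q}. Define $\hat a^+$ and $\beta_i^+$ as in Definition \ref{def_S} from $a_0^+,\dots,a_3^+$. Since $|a_0^+-a_0|\le4h\kappa\hat a$, we have $\hat a^+=\hat a(1+O(h\rho))$. By \eqref{eq_rec},
\[
 1-a_0^+-a_3^+=(1-2h)\sigma_n+h(q_n+q_{n+3}),\qquad1-a_i^+=(1-h)\sigma_{n+i}+hq_{n+i}
\]
for $i=1,2$. With \eqref{eq_q}, this becomes
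\[
 \beta_0^+=(1-2h)\beta_0+h(1+O(\rho)),\qquad\beta_i^+=(1-h)\beta_i+h(1+O(\rho)).
\]
Hence $\beta_1^+,\beta_2^+\in[0.9,2]$ and $\beta_0^+\ge0.45$. Using $a_0^+-a_0=O(h\rho)$, we also get
\[
 \beta_0^+\le0.55+2a_0-h(0.1+O(\rho))\le0.55+2a_0^+.
\]
If $a_0^+\ge a_4^+$, then $a_0^+>0$ by Lemma \ref{lem_step}, and so $u^+\in\cS_n$.

Let $a_0^+<a_4^+$. We check Definition \ref{def_S} for $n+1$, with $\kappa'=\kappa\rho$ and $a_i'=a_{i+1}^+$. By \eqref{eq_exchange}, $a_3'\ge0.9h\kappa'$, and both $a_0^+$ and $a_4^+$ are $O(\kappa\rho^7)$. Further, $a_0'=1+O(\rho)$. Thus $\beta_1'=\beta_2^+$ and
\[
 \beta_0'=\frac{\beta_1^+\kappa\rho-a_4^+}{\kappa\rho\,(a_0'+3\rho^3)}=\beta_1^++O(\rho),\qquad
 \beta_2'=\frac{\beta_0^+\kappa(a_0^++3\rho^3)+a_0^+}{\kappa\rho^3}=3\beta_0^++O(\rho).
\]
The first number lies in $[0.45,\,0.55+2a_0']$. The second lies in $[0.9,2]$, because $0.45\le\beta_0^+\le0.55+O(\rho)$.
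\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm_lsq}
Let $\alpha=0$, $0<\tau<\tau'<\meas(\Omega)$, $r\in\N$, and $\theta\in(0,1)$. There are a functional $f$ of the form \eqref{eq_lsq} and controls $u_0\in\Utau$ and $\bar u\in L^2(\Omega)$ with the following properties.
\begin{enumerate}
\item Problem \eqref{eq_prob} is solvable, and its optimal value is $0$.
\item For every $L>L_f$, Algorithm \ref{alg} has a sequence of iterates starting in $u_0$ with $0\le u_k\le1$, $f(u_k)\to0$, and
\[
 u_k\rightharpoonup\bar u\ \text{ in }L^2(\Omega),\qquad\|\bar u\|_0>\tau'.
\]
\item For all but countably many $L>L_f$, this is the only sequence of iterates starting in $u_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $f$ from \eqref{eq_f} with $\rho$ small. The first claim is contained in Lemma \ref{lem_f}. Let $u_0\in\cS_1$ be given by $a_0=\frac12$ and $\beta_0=\beta_1=\beta_2=1$. It does not depend on $L$.

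Given $u_k\in\cS_n$, we set $u_{k+1}:=u^+$ if $a_0^+\ge a_4^+$, and $u_{k+1}:=u'$ otherwise. We call a step of the second kind an exchange. By Lemmas \ref{lem_step} and \ref{lem_inv}, this defines a sequence of iterates. As long as no exchange occurs, $a_3$ grows by at least $0.3h\rho^{n+3}$ per step while $a_3<1$. Hence the sequence passes through $\cS_1,\cS_2,\dots$, spending finitely many steps in each. On $\cS_n$, we have $f=O(m\rho^n)$, and $a_1$, $a_2$ and $a_0+a_3$ are $1+O(\rho^n)$. Since $K_{n+3}=K_n$, we conclude from \eqref{eq_blocks} that
\[
 u_k\rightharpoonup\bar u:=\chi_{K_*}+\nu(\chi_{K_1}+\chi_{K_2}+\chi_{K_3}),\qquad\|\bar u\|_0=\tau-4m+3\mu>\tau'.
\]

For the last claim, we show that a tie $a_0^+=a_4^+$ occurs for only countably many $h$. Fix a step $k$ and the set of earlier steps that are exchanges, say $n-1$ in number. There are countably many such choices. Apply \eqref{eq_rec} with these prescribed exchanges for arbitrary real $h$. The resulting controls $u_l(h)$, $l\le k$, are polynomials in $h$, and so is the value $P(h)$ of $a_0^+-a_4^+$ in step $k$. It suffices to prove that $P$ is not the zero polynomial.

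Each $u_l(0)$ arises from $u_0$ by setting it to zero on some of $B_1,\dots,B_4$. If $n\le4$, then $P(0)$ is the value of $u_0$ on $B_n$, which is positive. Let $n\ge5$, and let $l_0<k$ be the step in which $B_n$ entered. Then
\[
 P'(0)=\sum_{l=l_0}^k(\sigma_n-q_n)(u_l(0))-(\sigma_{n+4}-q_{n+4})(u_k(0)).
\]
Since $u_k(0)=\chi_{K_*}$, the summand with $l=k$ and the last term both equal $1$ and cancel. The other summands are positive, because $\sigma_n(u_l(0))\ge\rho^3$ and $|q_n(u_l(0))|\le5\rho^7$. Thus $P'(0)>0$.
\end{proof}

The fast decay in \eqref{eq_lsq} lets us write $f$ as a tracking functional.

\begin{corollary}\label{cor_pde}
The three assertions of Theorem \ref{thm_lsq} hold for suitable data in each of the following problems.
\begin{enumerate}
\item $f(u)=\frac12\|Cy-y_d\|_{\ell^2}^2$, where $y\in H_0^1(\Omega)$ solves $-\Delta y=u$, and $C:L^2(\Omega)\to\ell^2$ is linear and bounded.
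\item $\Omega=(0,T)$, $D=(0,\pi)^2$, and $f(u)=\frac12\|y(T)-y_d\|_{L^2(D)}^2$, where
\[
 \partial_ty-\Delta y=b(t,x)u(t)\ \text{ in }(0,T)\times D
\]
with zero initial and boundary values, and $b\in C^r([0,T]\times\bar D)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, take $r\ge2$, $Cy:=(\langle-\Delta s_l,y\rangle)_l$ and $y_d:=(d_l)_l$. In the second case, let $e_l$ be the orthonormal Dirichlet eigenfunctions of $-\Delta$ on $D$, given by products of sines and ordered by their eigenvalues $\Lambda_l$. Then $\Lambda_l\le8l$. For $\theta<\exp(-8T)$, the series
\[
 b(t,x):=\sum_l\exp(\Lambda_l(T-t))\,s_l(t)e_l(x)
\]
converges in $C^r$, and $y(T)=\sum_l\langle s_l,u\rangle e_l$. Take $y_d:=\sum_ld_le_l$.
\end{proof}

Since $0\le u_k\le1$, adding these bounds as constraints to \eqref{eq_sub} leaves the iterates unchanged. The starting point and the data $C$ and $b$ are part of the construction. We do not know whether the same failure occurs for the Poisson equation with the functional $\frac12\|y-y_d\|^2$ and $\alpha=0$.

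\section{Infeasible limit points for positive control cost}\label{sec_alpha}

Now let $\alpha>0$. We use a function of two variables with a valley that oscillates infinitely often. Such valleys are a classical device for making descent methods fail to converge, see \cite{AMA05}. Here, one variable is the value of the control on a set $B$, and each of its sign changes forces the projection to move $B$. The parameters $\gamma_n$ below will serve to delay these events.

Let $\zeta:\R\to\R$ be smooth and non-decreasing with $\zeta(s+1)=\zeta(s)+1$ and $\zeta=0$ on $[-\frac14,\frac14]$. Let $\omega\in C_c^\infty(-\frac14,\frac14)$ satisfy $0\le\omega\le1$ and $\omega=1$ on $[-\frac18,\frac18]$. For numbers $\gamma_n\in(0,1]$, set $\gamma(s):=1-\sum_{n\ge1}(1-\gamma_n)\omega(s-n)$. For $w>0$, define
\[
 a(w):=\exp(-\zeta(1/w)),\quad b(w):=\int_0^w\gamma(1/t)\exp(-2/t)\,dt,\quad c(w):=\cos(\pi\zeta(1/w)),
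\]
\[
 \Phi(v,w):=\tfrac12a(w)(v-c(w))^2+b(w),
\]
and let $\Phi:=0$ for $w\le0$. Then $\Phi\in C^\infty(\R^2)$, and on bounded sets its derivatives are bounded independently of $(\gamma_n)$. For $w>0$ we have $\nabla\Phi\ne0$, since $\Phi_v=0$ implies $\Phi_w=b'>0$.

Fix $m\in(0,\tau)$ with $2m\le\meas(\Omega)-\tau$. Split $\Omega$ into a set $\Omega_2$ of measure $\tau-m$ and its complement $\Omega_1$, so that $\meas(\Omega_1)\ge3m$. Let $g$ be the positive multiple of $\chi_{\Omega_2}$ with $\|g\|^2=m$, and define $w_*$ by $w_*g=3\chi_{\Omega_2}$. Put
\[
 \Pi(u):=\Big(\frac1m\langle\chi_{\Omega_1},u\rangle,\ \frac1m\langle g,u\rangle-w_*\Big),\qquad f_0(u):=m\,\Psi(\Pi(u)),
\]
where $\Psi(v,w)$ is the product of $\Phi(v,w)-\frac\alpha2(v^2+(w+w_*)^2)$ with a fixed function in $C_c^\infty(\R^2)$ that equals $1$ on $[-2,2]^2$. Then $\nabla f_0$ has a Lipschitz constant $L_0\ge1$ that is independent of $(\gamma_n)$. Let $L>L_0$, so that $h<1$ and $\vartheta:=hL\in(0,1)$.

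Consider a control
\begin{equation}\label{eq_form}
 u=v\chi_B+(w+w_*)g,\qquad B\subseteq\Omega_1,\quad\meas(B)=m,\quad|v|<2,\quad0<w<1.
\end{equation}
It satisfies $\Pi(u)=(v,w)$ and $f_0(u)+\frac\alpha2\|u\|^2=m\Phi(v,w)$. With $p:=v-h\Phi_v$ and $w^+:=w-h\Phi_w$, we find
\begin{equation}\label{eq_z}
 h(Lu-\nabla f_0(u))=p\chi_B+(p-\vartheta v)\chi_{\Omega_1\setminus B}+(w^++w_*)g.
\end{equation}
We set $v^+:=p$ if $|p|\ge|p-\vartheta v|$. Otherwise, we set $v^+:=p-\vartheta v$ and speak of an exchange.

\begin{lemma}\label{lem_valley}
We have $v^+=v-\beta h\Phi_v$ for some $\beta\in[1,3]$, and $|v^+|\ge\frac\vartheta2|v|$. If there is no exchange, then $vv^+\ge\frac\vartheta2v^2$. Moreover, there is an even integer $n_0\ge2$, independent of $(\gamma_n)$, such that $0<w\le1/n_0$ and $|v-c(w)|\le w^5$ imply
\[
 w^+\ge\frac w2,\qquad\Big|\frac1{w^+}-\frac1w\Big|\le\frac1{16},\qquad|v^+-c(w^+)|\le(w^+)^5.
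\]
\end{lemma}
\begin{proof}
Clearly, $|v^+|=\max(|p|,|p-\vartheta v|)\ge\frac\vartheta2|v|$. An exchange occurs if and only if $2pv<\vartheta v^2$. In that case $2hv\Phi_v>v^2$, so $v$ has the sign of $\Phi_v$ and $|v|<2h|\Phi_v|$. This proves the first three claims.

Let $\delta:=v-c(w)$ with $|\delta|\le w^5$. For $w\to0$, with constants that depend only on $\zeta$, we have
\[
 c'=O(w^{-2}),\qquad c''=O(w^{-4}),\qquad a'=O(aw^{-2}),\qquad b'=O(a^2),
\]
and $a$ tends to zero faster than any power of $w$. Hence $\Phi_v=a\delta$ and
\[
 \Phi_w=-ac'\delta+\tfrac12a'\delta^2+b'=-ac'\delta+O(aw^8).
\]
In particular, $w^+-w=O(haw^3)$, which gives the first two inequalities for small $w$. By Taylor's formula,
\[
 v^+-c(w^+)=\delta\big(1-ha(\beta+c'^2)\big)+O(haw^6).
\]
For small $w$, the factor of $\delta$ lies in $[0,1-ha]$. Thus $|v^+-c(w^+)|\le w^5(1-ha/2)$, whereas $(w^+)^5=w^5(1+O(haw^2))$.
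\end{proof}

\begin{theorem}\label{thm_alpha}
Let $\alpha>0$ and $0<\tau<\meas(\Omega)$. There is $L_0>0$ such that for every $L>L_0$ and every sequence $\epsilon_k\to0$ there are $f\in C^\infty(L^2(\Omega))$ and $u_0\in\Utau$ with the following properties.
\begin{enumerate}
\item $f$ is bounded, and $\nabla f$ is completely continuous and Lipschitz continuous with $L_f<L$.
\item The iterates of Algorithm \ref{alg} are uniquely determined, and $\lambda_k\ge\epsilon_k$ for all large $k$.
\item The iterates have a weak limit point $\bar u$ with $\|\bar u\|_0=\meas(\Omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first work with $f_0$ and remove the ties at the end.

\emph{Step 1: the iterates.} Let $u_0$ be of the form \eqref{eq_form} with $(v_0,w_0)=(1,1/n_0)$, so that $v_0=c(w_0)$. Let $(v_{k+1},w_{k+1}):=(v_k^+,w_k^+)$, and define $u_{k+1}$ by \eqref{eq_form}. Here, $B$ is kept if there is no exchange. At an exchange, it is replaced by any subset of $\Omega_1\setminus B$ of measure $m$. The numbers $v_k,w_k$ do not depend on these choices.

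Suppose that $0<w_l\le w_0$ and $|v_l-c(w_l)|\le w_l^5$ for $l\le k$, and that $u_0,\dots,u_k$ are iterates for $f_0$. By Lemma \ref{lem_valley}, the function \eqref{eq_z} for $u=u_k$ exceeds $3$ on $\Omega_2$, while its modulus on $\Omega_1$ is at most $|v_{k+1}|<2$. So $u_{k+1}$ solves \eqref{eq_sub}. Then \eqref{eq_descent} gives $b(w_{k+1})\le\Phi(v_0,w_0)=b(w_0)$, hence $w_{k+1}\le w_0$. By induction, these properties hold for all $k$.

With or without an exchange, we have
\[
 \|u_{k+1}-u_k\|^2\ge\frac m2\big((v_{k+1}-v_k)^2+(w_{k+1}-w_k)^2\big)\ge\frac{mh^2}2|\nabla\Phi(v_k,w_k)|^2.
\]
By \eqref{eq_descent}, the values $\Phi(v_k,w_k)\in[0,1]$ decrease strictly, and
\begin{equation}\label{eq_sumgrad}
 \sum_k|\nabla\Phi(v_k,w_k)|^2\le\frac4{h^2(L-L_0)}.
\end{equation}
As $\nabla\Phi\ne0$ for $w>0$, it follows that $w_k\to0$.

\emph{Step 2: the limit point.} For $n>n_0$, let $T_n$ be the first $k$ with $1/w_k>n$. Then $1/w_{T_n}\le n+\frac1{16}$, and so $|v_{T_n}-(-1)^n|\le n^{-5}$. A sign change of $v_k$ requires an exchange. Hence there are at least two exchanges before $T_{n_0+2}$, and at least two between $T_n$ and $T_{n+2}$.

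Choose sets $E_n\subseteq\Omega_1$ of measure $m$ with $\chi_{E_n}\rightharpoonup\frac m{\meas(\Omega_1)}\chi_{\Omega_1}$, for instance by taking the same fraction of $\Omega_1$ in every dyadic cube of side $2^{-n}$. Since $\meas(\Omega_1)\ge3m$, any two subsets of $\Omega_1$ of measure $m$ are disjoint from a third one. So any prescribed set can be reached by any given number of at least two exchanges. We arrange that $B=E_n$ at $k=T_n$ for all even $n>n_0$. Along these indices,
\[
 u_{T_n}\rightharpoonup\bar u:=\frac m{\meas(\Omega_1)}\chi_{\Omega_1}+3\chi_{\Omega_2}.
\]

\emph{Step 3: the multipliers.} We have $\lambda_k=\frac{L+\alpha}2v_k^2$. For $n>n_0$, consider the compact set
\[
 D_n:=\Big\{(v,w):\ |v|\le\tfrac12,\ \tfrac1{n+1}\le w\le w_0,\ |c(w)|\le\tfrac34\Big\}.
\]
On $D_n$ we have $\gamma(1/w)=1$, so $\nabla\Phi$ is non-zero and independent of all $\gamma_j$ there. By \eqref{eq_sumgrad}, at most $N_n$ of the points $(v_k,w_k)$ lie in $D_n$, with $N_n$ independent of all $\gamma_j$. These include all points with $k<T_{n+1}$ and $|v_k|\le\frac12$. As $v_0=1$ and $|v_{k+1}|\ge\frac\vartheta2|v_k|$, we get
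\[
 |v_k|\ge\delta_n:=\tfrac12(\vartheta/2)^{N_n+1}\qquad\text{for }k\le T_{n+1}.
\]
Choose $k_n\ge1$ with $\epsilon_k\le\frac{L+\alpha}2\delta_n^2$ for all $k\ge k_n$. We now fix $\gamma_n:=1/(16k_n)$ for $n>n_0$, and $\gamma_n:=1$ otherwise.

If $1/w\in[n-\frac18,n]$, then $a'=c'=0$ and $\Phi_w=\gamma_n\exp(-2/w)$. Therefore
\[
 \frac1{w^+}-\frac1w\le2w^{-2}\exp(-2/w)\,\gamma_n\le\gamma_n.
\]
At its last entry into this interval before $T_n$, the sequence $1/w_k$ has a value below $n-\frac1{16}$. Thus $T_n\ge1/(16\gamma_n)=k_n$, and $\lambda_k\ge\epsilon_k$ whenever $T_n\le k\le T_{n+1}$.

\emph{Step 4: uniqueness.} We move each $z_k$ slightly towards its projection, which makes the projection unique, cf.\ \cite[Example 6.16]{RW98}. By Step 1, the points $\Pi(u_k)$ are distinct and have no accumulation point with $w>0$. Choose $\Theta_k\in C_c^\infty(\R^2)$ equal to $1$ near $\Pi(u_k)$ and to $0$ near all other $\Pi(u_l)$. With $z_k$ computed for $f_0$, set
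\[
 f(u):=f_0(u)+\sum_{k\ge0}\mu_k\,\Theta_k(\Pi(u))\,\sin\langle z_k-u_{k+1},u-u_k\rangle.
\]
Like $f_0$, each summand depends on finitely many linear functionals and is bounded together with each of its derivatives. Let $\mu_k\in(0,1)$ be so small that the series and all its derivatives converge uniformly and $L_f<L$. Then the first assertion holds.

Moreover, $\nabla f(u_k)=\nabla f_0(u_k)+\mu_k(z_k-u_{k+1})$. So passing from $f_0$ to $f$ leaves $z_k$ unchanged on $\supp u_{k+1}$ and multiplies it by $1-h\mu_k\in(0,1)$ elsewhere. Since $t_{k+1}=|v_{k+1}|>0$, the second inequality in \eqref{eq_proj} becomes strict. Hence $u_{k+1}$ is the only solution of \eqref{eq_sub} for $f$, and $\lambda_{k+1}$ is unchanged.
\end{proof}

As $\bar u$ is infeasible, it is not a strong limit point. Thus \cite[Theorems 5.6 and 5.7]{W22} both fail if \eqref{eq_hyp} is replaced by an eventual lower bound that tends to zero.

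\section{Sufficient conditions for feasibility}\label{sec_pos}

In this section, $(u_k)$ is any sequence of iterates of Algorithm \ref{alg}. We begin with the question of complementarity. The proof applies the argument of \cite[Theorem 5.6]{W22} to the signs of the iterates instead of their supports.

\begin{theorem}\label{thm_comp}
If \eqref{eq_hyp} holds, then $\operatorname{sign}u_k$ converges in $L^1(\Omega)$, and every weak limit point $\bar u$ of $(u_k)$ satisfies $\|\bar u\|_0=\tau$.
\end{theorem}
\begin{proof}
Let $s_k:=\operatorname{sign}u_k$. There is $t>0$ with $t_k\ge t$ for large $k$. For these $k$, we have $\|s_k\|_{L^1(\Omega)}=\tau$ and $t^2|s_{k+1}-s_k|\le|u_{k+1}-u_k|^2$. By \eqref{eq_descent}, $s_k\to\bar s$ in $L^1(\Omega)$, and hence in $L^2(\Omega)$. The limit takes values in $\{-1,0,1\}$, and $\|\bar s\|_0=\tau$. Passing to the weak limit in $L^1(\Omega)$ in $s_ku_k\ge t|s_k|$ and $(1-|s_k|)u_k=0$ gives $\bar s\bar u\ge t|\bar s|$ and $(1-|\bar s|)\bar u=0$. So $\supp\bar u=\supp\bar s$ up to a null set.
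\end{proof}

For small multipliers, we use that $|u_{k+1}-z_k|\le t_{k+1}$ by \eqref{eq_proj}. This implies
\begin{equation}\label{eq_grad}
 h\|\nabla F(u_k)\|\le\|u_{k+1}-u_k\|+t_{k+1}\meas(\Omega)^{1/2}.
\end{equation}

\begin{theorem}\label{thm_pos}
Let $\alpha>0$.
\begin{enumerate}
\item If $f$ is convex, then $(u_k)$ converges strongly to a point of $\Utau$.
\item If $\nabla f$ is completely continuous, then a subsequence of $(u_k)$ converges strongly to a point of $\Utau$. If, in addition, $\lambda_k\to0$, then all weak limit points are strong limit points and belong to $\Utau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Strong limit points are feasible, so only convergence has to be shown.

Let $f$ be convex. Then $F$ is strongly convex and has a minimizer $u^*$ over $L^2(\Omega)$, with
\[
 \frac\alpha2\|u_k-u^*\|^2\le F(u_k)-F(u^*)\le\frac1{2\alpha}\|\nabla F(u_k)\|^2.
\]
If $\liminf\lambda_k=0$, the right-hand side tends to zero along a subsequence by \eqref{eq_grad}. As $F(u_k)$ is non-increasing for $k\ge1$, we get $u_k\to u^*$.

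Otherwise, $\chi_k:=\chi_{\supp u_k}$ converges in $L^1(\Omega)$ to a characteristic function $\bar\chi$ by Theorem \ref{thm_comp}. From $h\chi_{k+1}\nabla F(u_k)=\chi_{k+1}(u_k-u_{k+1})$ and the Lipschitz continuity of $\nabla F$, we obtain $\chi_k\nabla F(u_k)\to0$. Let $\bar u$ minimize $F$ over $\{u:\bar\chi u=u\}$, so that $\bar\chi\nabla F(\bar u)=0$. Then
\begin{align*}
 \alpha\|u_k-\bar u\|^2&\le\langle\nabla F(u_k)-\nabla F(\bar u),u_k-\bar u\rangle\\
 &=\langle\chi_k\nabla F(u_k),u_k-\bar u\rangle-\langle\nabla F(u_k),(1-\chi_k)\bar u\rangle-\langle\chi_k\nabla F(\bar u),u_k\rangle.
\end{align*}
In each term, one factor is bounded and the other tends to zero in $L^2(\Omega)$. Hence $u_k\to\bar u$.

Now let $\nabla f$ be completely continuous, and recall that $(u_k)$ is bounded. Under \eqref{eq_hyp}, every weakly convergent subsequence converges strongly by \cite[Theorem 5.7]{W22}. Otherwise, there are subsequences with $\lambda_{k_n+1}\to0$ and $u_{k_n}\rightharpoonup\bar u$. For each of them, \eqref{eq_grad} shows that $\alpha u_{k_n}=\nabla F(u_{k_n})-\nabla f(u_{k_n})$ converges strongly. If $\lambda_k\to0$, this applies to every weakly convergent subsequence.
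\end{proof}

Theorem \ref{thm_pos} explains the differences between the two examples. A convex example requires $\alpha=0$. An example with $\alpha>0$ and completely continuous gradient must be non-convex, its iterates cannot converge weakly, and its multipliers must satisfy $\liminf\lambda_k=0<\limsup\lambda_k$.

\begin{remark}
Complete continuity cannot be dropped from the second part of Theorem \ref{thm_pos}. Take $f$ from Theorem \ref{thm_lsq}, and let $\psi\in C_c^\infty(\R)$ satisfy $\psi(s)=s$ on $[0,\meas(\Omega)+1]$. For $\alpha>0$, the functional $\tilde f(u):=f(u)-\frac\alpha2\psi(\|u\|^2)$ satisfies Assumption \ref{ass}. For large $L$, the sequence of Theorem \ref{thm_lsq} is a sequence of iterates for $\tilde f$ with the parameters $\alpha$ and $L-\alpha$, since the points $z_k$ are the same. Its only weak limit point is infeasible.
\end{remark}

\end{document}
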